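# Subquadratic Density Evaluation and Closest Pairs in Every Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*—In batch density evaluation one is given a kernel $k$ and two sets $P,X$ of $n$ points in $\mathbb R^d$, and must approximate $\frac1n\sum_{p\in P}k(q,p)$ for every $q\in X$. Backurs, Charikar, Indyk and Siminelakis solved this problem for kernels that vary at most like the $t$-th power of the distance. Their running time contains a factor $2^{O(t)}$ for the Euclidean norm, but $d^{O(t)}$ for an arbitrary norm.**

**We remove the dimension from the base of this exponential. For every norm, given by an evaluation oracle, all $n$ densities can be approximated within $1\pm\epsilon$ in time $d^{O(1)}\cdot\tilde O\big(n^{2-\delta}+n\,(C\log\log n)^t/\epsilon^2\big)$, where $C$ and $\delta>0$ are absolute constants. For $d,1/\epsilon=n^{o(1)}$ this is truly subquadratic up to $t=0.99\log n/\log\log\log n$. Reaching $t=\log n$ would give a truly subquadratic algorithm for Orthogonal Vectors.**

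**The underlying geometric theorem computes $O(\log\log n)$-approximate closest pairs, nearest neighbors and spanners in every norm in time $n^{2-\delta}d^{O(1)}$. To our knowledge, the best published factor in such time was polynomial in $d$. The proof builds a low-rank matrix that is large on all close pairs and small on average. It treats the current matrix as a random walk with signed transition weights.**

***Keywords*-Smooth kernels, General norms, Closest pair, Hypercontractivity, Fast matrix multiplication.**

## I. Introduction

For a kernel $k:\mathbb R^d\times\mathbb R^d\to\mathbb R_+$ and a finite set $P\subset\mathbb R^d$, write

$$\mathrm{KDF}_P(q):=\frac1{|P|}\sum_{p\in P}k(q,p).$$

We consider the *batch* problem. Given sets $P$ and $X$ of $n$ points each, the goal is to approximate $\mathrm{KDF}_P(q)$ within a factor $1\pm\epsilon$ for all $q\in X$. Direct summation takes $n^2$ kernel evaluations, and the Fast Multipole Method [1] has a cost exponential in $d$.

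Backurs, Charikar, Indyk and Siminelakis [2] showed that both costs can be avoided when the kernel varies polynomially with the distance, say with exponent $t$. They argued that rapid decay is what makes density evaluation hard. Their algorithm is Euclidean. It reaches other spaces through an embedding of distortion $D$, or through a $D$-approximate near neighbor data structure. The accuracy does not suffer, but the running time is multiplied by $D^{O(t)}$.

For an arbitrary norm, John's theorem [3] only offers $D=\sqrt d$. The resulting algorithm is subquadratic for $t=O(\log n/\log d)$, which is merely a constant when $d$ is a small power of $n$. In Euclidean space one can take $t$ proportional to $\log n$. So the geometry appears to be a second obstacle, alongside the decay. We ask: *how much does the range of tractable kernels depend on the norm?*

### A. Our results

We show that the tractable range of $t$ is nearly the same for the hardest norm as for the Euclidean one. We use the notion of smoothness from [2], taken with respect to an arbitrary norm $\|\cdot\|$.

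**Definition 1.** *A kernel $k$ is $(L,t)$-smooth if, whenever $q\notin\{p,p'\}$,*

$$k(q,p)\le L\max\left(\frac{\|q-p\|}{\|q-p'\|},\frac{\|q-p'\|}{\|q-p\|}\right)^{t}k(q,p').$$

The $t$-Student kernel $1/(1+\|q-p\|^t)$ is $(1,t)$-smooth. In general, a smooth kernel need not be radial or monotone. Below, $C$ and $\delta>0$ are absolute constants, and $\Phi\ge2$ bounds the aspect ratio of $P\cup X$. The norm and the kernel are accessed only by evaluating them.

**Theorem 2.** *For every norm on $\mathbb R^d$ and every $(L,t)$-smooth kernel, the batch problem can be solved with high probability in time*

$$d^{O(1)}\cdot O\!\left(n^{2-\delta}+n\cdot\frac{L\,(C\log\log n)^t}{\epsilon^2}\log\Phi\log n\right).$$

Suppose that $d$, $L$, $1/\epsilon$ and $\log\Phi$ are $n^{o(1)}$. The running time is then $n^{2-\Omega(1)}$ for all $t\le0.99\log n/\log\log\log n$. Such a running time at $t=\log n$, even for $\ell_\infty$ alone, would solve Orthogonal Vectors in dimension $n^{o(1)}$ in truly subquadratic time (Proposition 15).

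*Close pairs:* Theorem 2 follows from a statement that involves no kernel.

**Theorem 3.** *Let $S$ be a set of $n$ points in any $d$-dimensional normed space. There is $c=O(\log\log n)$ for which, with high probability and in time $n^{2-\delta}d^{O(1)}$, one can find a nonempty set $Z\subseteq S$ with $|Z|\le\sqrt n$ and list all pairs $(x,y)\in S^2$ with*

$$\|x-y\|\le\mathrm{dist}(x,Z)/c .$$

*The list has $O(n^{2-\delta})$ entries.*

Thus each pair is either listed or has a short detour through $Z$.

**Corollary 4.** *In every norm, within the same time bound, one can compute an $O(\log\log n)$-spanner with $O(n^{2-\delta})$ edges. One can also compute an $O(\log\log n)$-approximate closest pair, and an $O(\log\log n)$-approximate nearest neighbor in $P$ for every $q\in X$.*

Table I compares this factor with earlier ones. For large $d$ it is exponentially smaller than the published bound for general norms, even though that bound allows unlimited computation.

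Table I
APPROXIMATION FACTORS FOR PROXIMITY SEARCH. A FACTOR $D$ COSTS $D^{O(t)}$ IN DENSITY EVALUATION.

| Norm | Factor | Setting |
|---|---|---|
| $\ell_\infty$ [4] | $O(\log\log d)$ | online |
| Symmetric [5] | $(\log\log n)^{O(1)}$ | online |
| Arbitrary, via [3] | $O(\sqrt d)$ | online |
| Arbitrary [7] | $2^{\tilde O(\sqrt{\log d})}$ | preprocessing exponential in $d$ |
| Arbitrary [6] | $O(\log d)$ | cell-probe model |
| **Arbitrary, this paper** | $O(\log\log n)$ | batch, time $n^{2-\delta}d^{O(1)}$ |

*Convex level sets:* Since the norm is arbitrary, it may change from one level of the kernel to the next.

**Theorem 5.** *Let $k(q,p)=f(q-p)$, where $f:\mathbb R^d\to(0,1]$ satisfies $f(sz)\ge f(z)/(Ls^t)$ for all $z$ and all $s\ge1$. Suppose that $k\ge2^{-J}$ on $X\times P$. Suppose also that for $1\le j\le J$ the set $\{f\ge2^{-j}\}$ is the unit ball of a norm that we can evaluate. Then the batch problem can be solved with high probability in time*

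$$J\,d^{O(1)}\cdot O\!\left(n^{2-\delta}+nL(C\log\log n)^t\epsilon^{-2}\log n\right).$$

An example is $f(z)=1/(1+\sum_i\|z\|_{(i)}^{t_i})$, with unrelated norms $\|\cdot\|_{(i)}$ and exponents $1\le t_i\le t$.

*Limitations:* Our $\delta$ is very small, and the queries must be known in advance. The online results in Table I allow total time close to linear. We do not know whether $\log\log n$ can be replaced by a constant.

### B. Previous Work

*Density evaluation:* Hashing-based estimators were introduced in [10] and developed in [2], [11]. For smooth positive definite kernels, Charikar, Kapralov and Waingarten [12] reduced the dependence on the accuracy to $1/\epsilon$. Alman, Chu, Schild and Song [13] studied sparsification and linear algebra for polynomially varying kernels. The main results of these papers concern Euclidean distances. The treatment of other norms closest to ours is the pair of reductions in [2].

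*Proximity search in general norms:* Doubly logarithmic approximations were known for $\ell_\infty$ [4] and for symmetric norms [5]. The latter paper also shows that its embedding method cannot cover all norms. General norms were approached in [6], [7] through nonlinear spectral gaps. The geometry behind that approach is expressed by Naor's average John theorem [9], whose logarithmic dependence on $d$ is sharp. Kush, Nikolov and Tang [8] obtained polynomial preprocessing for $\ell_p$ and for some Schatten norms. See [14] for recent work on $\ell_p$.

*Matrix multiplication:* Valiant [15] found correlated pairs by amplifying inner products, adding the vectors in groups, and multiplying matrices. The idea was refined in [16], [17]. In those works the low-rank matrix comes from an explicit polynomial. We use the same final step, but an arbitrary norm offers no such formula, so the matrix must be computed from the data.

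### C. Our Techniques

Call two points *near* if their distance is at most $1$. Dense balls are easy to find by sampling, so assume that every ball of radius about $\log\log n$ is sparse. Let $g$ be a small power of $n$. We look for a *filter*: a matrix $T$ of rank $g^{O(1)}$ that is large on every near pair and has mean square at most $g^{-2}$.

*Tests:* Starting from the all-ones matrix, we repeatedly add low-rank matrices that are nonnegative on near pairs and negatively correlated with $T$. This is an energy decrement argument in the style of Frieze and Kannan [18]. We do not know the near pairs. Instead, nonnegativity is certified by convexity and the triangle inequality.

If no improvement is found, $T$ behaves like a random walk along near pairs. It approximately preserves nonnegative functions and positive semidefinite functions, and it moves barycenters by at most $1$. Its entries may nevertheless be negative, as with the pseudo-distributions of the sum-of-squares method [19].

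*Common neighbors:* Suppose for a moment that the entries were nonnegative. The barycenter of the common neighbors of $x$ and $x'$ would then be within distance $1$ of both, so $\|x-x'\|\le2$. Since $T$ is dense, this would happen for many pairs, contradicting sparsity. Barycenters of random walks also appear in [9]. With signs, the argument survives if the normalized walk has Hilbert–Schmidt norm $O(1)$. Initially we only know the bound $g^{O(1)}$.

*Mixing a signed walk:* We reweight the points until the walk is hypercontractive on the functions that we need. This is related to the connection between small-set expansion, large eigenvalues and $2\to4$ norms [19], [20]. A genuine hypercontractive walk mixes in doubly logarithmic time [21], and a similar squaring drives Indyk's algorithm [4]. For a signed walk, one sum-of-squares inequality replaces positivity. The logarithm of the normalized Hilbert–Schmidt norm then shrinks by a factor $3/4$ every two steps. After $O(\log\log g)$ steps, the common neighbor argument applies.

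The passage from close pairs to densities uses sampled centers as in [22], together with the partition estimators of [2].

### D. Outline of the paper

Section II fixes the model and collects standard tools. Section III constructs filters. Section IV derives the results stated above.

## II. Preliminaries

*Norms and cost:* Logarithms are in base $2$, and $d\ge2$. We write $\|\cdot\|$ for the given norm and $|\cdot|$ for the Euclidean norm, which for matrices is the Frobenius norm. We use coordinates in which

$$|x|\le\|x\|\le d^2|x| .\tag{1}$$

Such coordinates exist by John's theorem. They can be found once per norm by the ellipsoid method [23, Ch. 4]. This takes time polynomial in $d$ and in the logarithm of the initial distortion, independently of the points.

We count operations on real numbers. Evaluating the norm or the kernel costs $d^{O(1)}$. High probability means probability $1-O(1/n)$. Spectral decompositions and projections onto cones are first described as exact, and their errors are treated in Section III-D.

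*Functions and matrices:* Let $\pi$ be a probability measure on a finite set. For a scalar or vector valued function $F$, put $\|F\|_{p,\pi}=(\mathbb E_\pi|F|^p)^{1/p}$. A matrix $M$ indexed by the set is regarded as a function under $\pi\times\pi$. This defines $\mathbb EM$, $\|M\|_{p,\pi}$ and $\langle M,M'\rangle$.

The matrix acts by $(MF)(x)=\mathbb E_{y\sim\pi}M(x,y)F(y)$, and powers and eigenvalues refer to this action. Then $\|M\|_{2,\pi}$ is the Hilbert–Schmidt norm. It bounds the operator norm $\|M\|_{\rm op}$, and $\|MF\|_{2,\pi}\le\|M\|_{\rm op}\|F\|_{2,\pi}$ also holds for vector valued $F$. For a real function $v$ we write $v_\pm=\max(\pm v,0)$.

### A. Geometric and algebraic tools

The following is the optimality condition for projection onto a cone.

**Proposition 6.** *Let $w'$ be the Euclidean projection of $w$ onto a closed convex cone $\mathcal C$. Then $\langle w'-w,z\rangle\ge0$ for all $z\in\mathcal C$, and $\langle w'-w,w\rangle=-|w'-w|^2$.*

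**Theorem 7** (Coppersmith [24])**.** *An $m\times r$ matrix and an $r\times m$ matrix with $r\le m^{0.17}$ can be multiplied with $O(m^2\log^2m)$ arithmetic operations.*

### B. Estimators

We use the median-of-means bound. Suppose that an unbiased estimator of $\sigma\ge0$ has variance at most $V\sigma^2$, where $V\ge1$. Then $O(V\epsilon^{-2}\log n)$ independent copies determine $\sigma$ within $1\pm\epsilon$ with probability $1-n^{-2}$.

## III. Low-rank Filters from Signed Walks

In this section $S$ is a set of $N$ points and $\mu$ is the uniform measure on $S$. The parameter $g$ exceeds a sufficiently large absolute constant. Set

$$\eta=g^{-200},\qquad K=2\lceil\log_{4/3}(12\log g)\rceil+1,\qquad c_0=2^{21}K .$$

Thus $c_0=O(\log\log g)$ and $2^K\le g$.

**Theorem 8.** *Suppose that $d^2\le g$ and that $\|x\|\le g$ for all $x\in S$. Suppose also that every closed ball of radius $c_0$ centered in $S$ contains at most $g^{-50}N$ points of $S$. Then, with probability $1-N^{-10}$ and in time $N(g\log N)^{O(1)}$, one can compute a matrix $T$ of rank at most $g^{1201}$, in factored form, such that*

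$$T(x,y)\ge\tfrac12\ \text{ whenever }\|x-y\|\le1,\qquad\|T\|_{2,\mu}\le1/g .$$

### A. Tests and weights

The algorithm maintains a symmetric matrix $T$ with $\|T\|_{2,\mu}\le1$. Let $Q$ be obtained from $T$ by discarding the eigenvalues of absolute value below $\eta$. Then

$$\|Q\|_{2,\mu}\le1,\qquad\|T-Q\|_{\rm op}\le\eta,\qquad\operatorname{rank}Q\le\eta^{-2}.\tag{2}$$

*Tests:* Put $D=(\eta^{-2}+1)^2$. A *test* is a matrix $\psi$ of rank at most $D$ such that

$$\psi\ge0\text{ on near pairs},\qquad\|\psi\|_{2,\mu}\le1,\qquad\langle T,\psi\rangle\le-\eta .$$

*Cone fields:* A *cone field* is a family of closed convex cones $\mathcal C_r(x)$, for $x\in S$ and $r=0,1,2,\dots$, in a Euclidean space of dimension at most $D$. We require that

$$\mathcal C_r(y)\subseteq\mathcal C_{r+1}(x)\quad\text{whenever }\|x-y\|\le1 .\tag{3}$$

We need three fields. In the *positive field* every cone is $\mathbb R_+$. In the *semidefinite field* every cone consists of the positive semidefinite matrices of one fixed order, at most $\eta^{-2}+1$. The *ball field* is

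$$\mathcal C_r(x)=\{(\alpha,w)\in\mathbb R_+\times\mathbb R^d:\ \|w-\alpha x\|\le r\alpha\},$$

which satisfies (3) by the triangle inequality.

The procedure $\mathrm{Check}(F)$ takes a function with $F(y)\in\mathcal C_r(y)$ for all $y\in S$. For each $x$, it computes the projection $F'(x)$ of $(QF)(x)$ onto $\mathcal C_{r+1}(x)$. It *passes*, and returns $F'$, if

$$\|F'-QF\|_{2,\mu}\le2\eta\|F\|_{2,\mu}.\tag{4}$$

**Lemma 9.** *A check that does not pass yields a test.*

*Proof:* Let $G=F'-QF$ and define

$$\psi(x,y)=\frac{\langle G(x),F(y)\rangle}{\|G\|_{2,\mu}\|F\|_{2,\mu}} .$$

The rank is at most $D$, and $\|\psi\|_{2,\mu}\le1$ by Cauchy–Schwarz. For a near pair, (3) gives $F(y)\in\mathcal C_{r+1}(x)$, so $\psi(x,y)\ge0$ by Proposition 6. The same proposition gives

$$\langle Q,\psi\rangle=-\|G\|_{2,\mu}/\|F\|_{2,\mu}<-2\eta .$$

Finally, $\langle T-Q,\psi\rangle\le\|T-Q\|_{\rm op}\le\eta$. ■

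*Weights:* Let $S_0=\{x:\|Q(x,\cdot)\|_{2,\mu}\le g^3\}$. By Markov's inequality, $\mu(S\setminus S_0)\le g^{-6}$. Since $Q$ is symmetric, every real function $v$ supported on $S_0$ satisfies

$$\|Qv\|_{2,\mu}\le g^3\|v\|_{1,\mu}\le g^3\|v\|_{4/3,\mu}.\tag{5}$$

A *weight* is a function $u:S\to[0,g^{30}]$, supported on $S_0$, with

$$\|u\|_{4/3,\mu}=1,\qquad\Lambda:=\|Qu\|_{2,\mu}^2\ge g^{-6}.$$

A weight defines the probability measure $\nu=u^{4/3}\mu$, which satisfies $\nu\le g^{40}\mu$. On the support of $u$, define

$$A(x,y)=\frac{\mathbb E_{z\sim\mu}Q(x,z)Q(z,y)}{\Lambda\,u(x)^{1/3}u(y)^{1/3}} .$$

*The matrices $T$ and $Q$ always act with respect to $\mu$, and $A$ always acts with respect to $\nu$.* Extending $uF$ by zero, we have

$$AF=\Lambda^{-1}u^{-1/3}Q^2(uF).\tag{6}$$

For real $w$ it follows that

$$\langle w,Aw\rangle_\nu=\frac{\|Q(uw)\|_{2,\mu}^2}{\Lambda},\qquad\|w\|_{4/3,\nu}=\|uw\|_{4/3,\mu}.\tag{7}$$

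So $A$ is positive semidefinite, has rank at most $\eta^{-2}$, and satisfies $\mathbb EA=1$. Let $A_j(x,y)$ be the entries of $A^j$. We call the weight *stable* if

$$\|A_{j+1}(\cdot,y)\|_{4,\nu}\le2\|A_j(\cdot,y)\|_{2,\nu}\quad\text{for all }y\text{ and }1\le j<K .\tag{8}$$

Finally, let $F(y)\in\mathcal C_0(y)$ on the support of $u$. To *propagate* $F$ for $j$ steps means to compute $F_0=F$ and

$$F_{i+1}=\Lambda^{-1}u^{-1/3}\,\mathrm{Check}(\mathrm{Check}(uF_i)),\qquad0\le i<j .$$

If all checks pass, then $F_j(x)\in\mathcal C_{2j}(x)$ on the support of $u$.

### B. Construction Algorithm

1) **Initialization:** let $T$ be the all-ones matrix $\mathbf 1$.
2) **Main loop:** while $\|T\|_{2,\mu}>1/g$, perform the following round.
   - a) If $\mathbb ET<\frac12\|T\|_{2,\mu}^2$, replace $T$ by $T+\eta(\mathbf 1-T)$ and end the round.
   - b) Compute $Q$, and find a stable weight as in Lemma 10.
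   - c) For each odd $j$ with $3\le j\le K$, factor $A_j(x,y)=\langle s(x),s(y)\rangle$ in dimension $\operatorname{rank}A$. Propagate $F(y)=(s(y),1)(s(y),1)^{\top}$ for $j$ steps in the semidefinite field.
   - d) Let $B=A_K/\mathbb EA_K$. Repeatedly draw $x'\sim\nu$, and propagate the two functions $F(y)=B(y,x')_\pm\cdot(1,y)$ for $K$ steps in the ball field.

   As soon as a check in b), c) or d) yields a test $\psi$, replace $T$ by $T+\frac\eta2(\psi+\psi^\top)$ and end the round.
3) **Output:** $T$.

### C. Analysis

We show that every round that gets past step a) finds a test. In such a round, $\mathbb ET>1/(2g^2)$.

*1) Finding a stable weight:* Each violation of (8) lets us increase $\Lambda$.

**Lemma 10.** *After $O(\log g)$ updates of the weight, we obtain a test or a stable weight.*

*Proof:* By (2),

$$\|Q1_{S_0}\|_{2,\mu}\ge\mathbb EQ-\|1_{S\setminus S_0}\|_{2,\mu}\ge\frac1{2g^2}-\eta-g^{-3}\ge g^{-3}.$$

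Hence $1_{S_0}/\|1_{S_0}\|_{4/3,\mu}$ is a weight, and we start with it. By (5), every weight has $\Lambda\le g^6$. It therefore suffices to multiply $\Lambda$ by $3/2$ whenever $u$ is not stable.

Let $f=A_j(\cdot,y)$ violate (8), and put $h=(Af)^3$. Then

$$\langle h,Af\rangle_\nu=\|Af\|_{4,\nu}\|h\|_{4/3,\nu}>2\|f\|_{4/3,\nu}\|h\|_{4/3,\nu}.$$

Apply Cauchy–Schwarz to the semidefinite form $A$. It shows that some $w\in\{f,h\}$ has $\langle w,Aw\rangle_\nu>2\|w\|_{4/3,\nu}^2$. By (7), the function $v=uw/\|uw\|_{4/3,\mu}$ satisfies $\|Qv\|_{2,\mu}>\sqrt{2\Lambda}$.

It remains to make $v$ bounded and nonnegative. Let $v'=v\cdot1[|v|\le g^{21}]$. Then $\|v-v'\|_{1,\mu}\le g^{-7}$, so (5) gives $\|Q(v-v')\|_{2,\mu}\le g^{-4}$.

Check $v'_+$ and $v'_-$ in the positive field. If both checks pass, they return nonnegative functions $w_1,w_2$ within $2\eta g^{21}$ of $Qv'_+$ and $Qv'_-$ in $L_2(\mu)$. Since $w_1+w_2\ge|w_1-w_2|$ and $\sqrt\Lambda\ge g^{-3}$,

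$$\big\|Q|v'|\big\|_{2,\mu}\ge\|Qv'\|_{2,\mu}-8\eta g^{21}\ge\sqrt{2\Lambda}-2g^{-4}\ge\sqrt{3\Lambda/2}.$$

By (5) we now have $g^{-6}\le\|v'\|_{4/3,\mu}\le1$. So $|v'|/\|v'\|_{4/3,\mu}$ is bounded by $g^{27}$, and it is a weight of value at least $3\Lambda/2$. ■

From now on $u$ is stable. Expectations, $L_p$ norms and operator norms refer to $\nu$ unless marked otherwise. Put $a_j=\|A_j\|_2$.

The powers of $u$ cancel in the second moment of the diagonal of $A$:

$$\mathbb E_xA(x,x)^2=\Lambda^{-2}\,\mathbb E_{x\sim\mu}\big[1_{u(x)>0}\|Q(x,\cdot)\|_{2,\mu}^4\big]\le g^{24}.\tag{9}$$

As $A$ is semidefinite, $a_1\le\mathbb E_xA(x,x)\le g^{12}$. Stability gives $a_{j+1}\le2a_j$. Hence

$$\|A^j\|_{\rm op}\le a_j\le g^{13}\qquad(1\le j\le K).\tag{10}$$

*2) Propagation:* Passing checks imply that powers of $A$ nearly respect the cone field.

**Lemma 11.** *If $F$ is propagated for $j\le K$ steps and all checks pass, then $\|F_j-A^jF\|_2\le g^{-100}\|F\|_2$.*

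*Proof:* By (2) and (4), a passing check at most doubles the norm. Two consecutive checks on $uF_i$ therefore return $Q^2(uF_i)+E$, where $\|E\|_{2,\mu}\le6\eta\|uF_i\|_{2,\mu}$.

Since $u\le g^{30}$, we have $\|uF_i\|_{2,\mu}\le g^{10}\|F_i\|_2$ and $\|u^{-1/3}E\|_2\le g^{10}\|E\|_{2,\mu}$. Together with (6), this gives

$$\|F_{i+1}-AF_i\|_2\le6\eta g^{26}\|F_i\|_2 .$$

We use induction on $j$. For $i<j$, the inductive hypothesis and (10) give $\|F_i\|_2\le2g^{13}\|F\|_2$. Therefore

$$\|F_j-A^jF\|_2\le\sum_{i<j}\|A^{j-1-i}\|_{\rm op}\|F_{i+1}-AF_i\|_2\le12K\eta g^{52}\|F\|_2 ,$$

which is at most $g^{-100}\|F\|_2$. ■

*3) Mixing:* The next lemma is the source of the doubly logarithmic factor.

**Lemma 12.** *If all checks in step c) pass, then $\|B\|_2\le2^8$.*

*Proof:* Let $m_j=\langle1,A^j1\rangle$, which equals $\mathbb EA_j$ for $j\ge1$. By the spectral theorem, these numbers are the moments of a probability measure on $\mathbb R_+$. The sequence is thus log-convex. Since $m_0=m_1=1$, it is nondecreasing. In particular $1\le m_j\le a_j$. Put $b_j=a_j/m_j$, so that $b_K=\|B\|_2$.

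Fix an odd $j$ with $3\le j\le K$. We first bound $A_j$ from above. Using (8), then Minkowski's inequality, and then symmetry and (8) again, we get

$$\begin{aligned}\|A_j\|_4^2&\le4\Big(\mathbb E_y\big(\mathbb E_xA_{j-1}(x,y)^2\big)^2\Big)^{1/2}\\&\le4\,\mathbb E_x\|A_{j-1}(x,\cdot)\|_4^2\le16\,a_{j-2}^2 .\end{aligned}$$

Since $a_{j-2}\le m_jb_{j-2}$, it follows that

$$\mathbb E\big[A_j(x,y)^3\big]\le\|A_j\|_4^3\le64\,m_j^3b_{j-2}^3 .\tag{11}$$

For a lower bound, take $s$ and $F$ from step c). Set $\theta=a_j^2/m_j\le g^{26}$ and

$$W(x)=(s(x),-\theta)(s(x),-\theta)^\top .$$

Then $\langle W(x),F(y)\rangle=(A_j(x,y)-\theta)^2$. Also $|s(x)|^2=A_j(x,x)\le\|A^{j-1}\|_{\rm op}A(x,x)$. So (9) and (10) give $\|F\|_2\le2g^{25}$ and $\|W\|_2\le2g^{52}$.

Both $W(x)$ and $F_j(x)$ are semidefinite, so their inner product is nonnegative. Lemma 11 yields

$$\mathbb E\big[A_j(x,y)(A_j(x,y)-\theta)^2\big]=\mathbb E_x\langle W(x),(A^jF)(x)\rangle\ge-4g^{-23}.$$

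The left side equals $\mathbb E[A_j(x,y)^3]-a_j^4/m_j$. As $a_j^4/m_j=m_j^3b_j^4\ge1$, we conclude that

$$\mathbb E\big[A_j(x,y)^3\big]\ge\tfrac12m_j^3b_j^4 .\tag{12}$$

Inequalities (11) and (12) give $b_j^4\le2^7b_{j-2}^3$. Equivalently,

$$\log b_j-7\le\tfrac34(\log b_{j-2}-7).$$

Since $b_1\le g^{12}$, we obtain $\log b_K-7\le(3/4)^{(K-1)/2}\cdot12\log g\le1$. ■

*4) Common neighbors:* Call $x'$ *quiet* if both of its propagations in step d) pass all their checks. The sparsity of balls is used only in the following lemma.

**Lemma 13.** *If $\|B\|_2\le2^8$, then the points that are not quiet have $\nu$-measure at least $2^{-35}$.*

*Proof:* Define a scalar and a vector by

$$H(x,x')=\mathbb E_y\big[B(x,y)B(y,x')\big],\qquad V(x,x')=\mathbb E_y\big[B(x,y)B(y,x')\,(y-x)\big].$$

Since $B$ is symmetric and $\mathbb EB=1$,

$$\mathbb EH=\|B1\|_2^2\ge1,\qquad\|H\|_2\le\|B\|_2^2\le2^{16}.\tag{13}$$

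Symmetry also gives

$$V(x,x')-V(x',x)=H(x,x')\,(x'-x).\tag{14}$$

Fix a quiet $x'$. Let $v$ be one of the functions $B(\cdot,x')_\pm$, and let $F(y)=v(y)(1,y)$. By (1), $\|F\|_2\le2g\|v\|_2$. By Lemma 11 and $m_K\ge1$, the function $BF$ is within $2g^{-99}\|v\|_2$, in $L_2$, of a function whose value at each $x$ lies in $\mathcal C_{2K}(x)$.

The map $(\alpha,w)\mapsto\|w-\alpha x\|-2K\alpha$ is nonpositive on $\mathcal C_{2K}(x)$. Its Euclidean Lipschitz constant is at most $d^2+\|x\|+2K\le3g$. Evaluating it at $(BF)(x)$ and averaging over $x$ gives

$$\mathbb E_x\big\|\mathbb E_y[B(x,y)v(y)(y-x)]\big\|\le2K\,\mathbb E_{x,y}\big[|B(x,y)|\,v(y)\big]+6g^{-98}\|v\|_2 .$$

Add these bounds for the two choices of $v$, and integrate over the quiet $x'$. We get

$$\mathbb E\big[1_{x'\text{ quiet}}\|V(x,x')\|\big]\le2K\,\mathbb E_y\big(\mathbb E_x|B(x,y)|\big)^2+12g^{-98}\|B\|_2\le2^{18}K .$$

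By (14), this implies

$$\mathbb E\big[1_{x,x'\text{ quiet}}\,|H(x,x')|\,\|x-x'\|\big]\le2^{19}K=c_0/4 .\tag{15}$$

Let $\beta$ be the measure of the points that are not quiet. We split $\mathbb E|H|$ among three kinds of pairs.

- Pairs of quiet points at distance more than $c_0$ contribute at most $1/4$, by (15).
- Pairs at distance at most $c_0$ have measure at most $g^{40}g^{-50}$, because $\nu\le g^{40}\mu$ and balls are sparse. By (13) and Cauchy–Schwarz, they contribute at most $2^{16}g^{-5}\le1/4$.
- Pairs containing a point that is not quiet contribute at most $2^{16}\sqrt{2\beta}$, again by Cauchy–Schwarz.

Since $\mathbb E|H|\ge1$, we must have $2^{16}\sqrt{2\beta}\ge1/2$. ■

### D. Proof of Theorem 8

Both kinds of update keep $T$ symmetric and at least $1$ on near pairs. Adding a test changes $\|T\|_{2,\mu}^2$ by at most $-2\eta^2+\eta^2=-\eta^2$. In step a) we have $\langle T,\mathbf 1-T\rangle<-1/(2g^2)$ and $\|\mathbf 1-T\|_{2,\mu}\le2$. The change is then at most $-\eta/g^2+4\eta^2\le-\eta^2$.

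Hence $\|T\|_{2,\mu}\le1$ throughout, and there are at most $\eta^{-2}$ rounds. The rank never exceeds $1+2D\eta^{-2}\le g^{1201}$.

By Lemmas 10, 12 and 13, each draw in step d) ends the round with probability at least $2^{-35}$. The sparsity assumption implies $N\ge g^{50}$, so $\eta\ge N^{-4}$. Thus $O(\log N)$ draws per round suffice with the required probability.

All matrices are kept in factored form. Spectral decompositions, powers and products with functions then take time $N(g\log N)^{O(1)}$. Condition (8) can be verified for all $y$ at once. Indeed, if $A_j(x,y)=\langle s(x),s(y)\rangle$ and $p\in\{2,4\}$, then

$$\|A_j(\cdot,y)\|_{p,\nu}^p=\big\langle\mathbb E_xs(x)^{\otimes p},\,s(y)^{\otimes p}\big\rangle .$$

A check needs $N$ projections in dimension at most $D$.

*Precision:* Let $\xi=N^{-20}$. The cones onto which we project have membership oracles and explicit interior balls. For the ball field, the center is $(1,x)$ and the radius is $g^{-O(1)}$. The ellipsoid method [23, Ch. 4] therefore finds a point *of the cone* within $\xi\|F\|_{2,\mu}$ of each exact projection, in time $(g\log N)^{O(1)}$. Likewise, we can compute $Q$ satisfying (2) with $\eta+\xi$ in the operator norm bound.

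Lemmas 10–13 use only membership in the cones and inequality (4), which is evaluated on the computed points. They are therefore unaffected. In Lemma 9, the bound on $\langle T,\psi\rangle$ weakens by $O(\xi/\eta)=o(\eta)$. On near pairs we get $\psi\ge-\xi\sqrt N/\eta$, since $|F(y)|\le\sqrt N\|F\|_{2,\mu}$.

So the number of rounds at most doubles, and the rank bound still holds. The entries on near pairs lose at most $2\xi\sqrt N\eta^{-2}<1/2$ in total. ■

## IV. From Filters to Densities

### A. Listing close pairs

We first apply the grouping step of [15].

**Lemma 14.** *Under the hypotheses of Theorem 8, suppose that $g\le N^{1/20000}$. Then all near pairs can be listed, with probability $1-N^{-10}$, in time $N(g\log N)^{O(1)}+d^{O(1)}N^2\log^2N/g$.*

*Proof:* Compute $T$. Its entrywise square has an explicit factorization with inner dimension at most $g^{2402}$. Divide $S$ into $m=\Theta(N/\sqrt g)$ groups of at most $\sqrt g$ points each, and add up the factor vectors within each group.

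Since $g^{2402}\le m^{0.17}$, one application of Theorem 7 gives the sum of $T(x,y)^2$ over every pair of groups. If two groups contain a near pair, their sum is at least $1/4$. The total of all sums is at most $N^2/g^2$, so at most $4N^2/g^2$ of them are this large. We search each such pair of groups with at most $g$ norm evaluations. ■

*Proof of Theorem 3:* We may assume that $n$ is large. Let $g=n^\gamma$ for a sufficiently small absolute constant $\gamma$, and let $c=2c_0+2$.

Let $Z$ consist of $\lceil4g^{51}\ln n\rceil$ uniform samples from $S$. Compute $\rho(x)=\mathrm{dist}(x,Z)$ for every $x$. With high probability, for every $x$, the set $Z$ contains one of the $\lceil n/g^{51}\rceil$ points closest to $x$. In that case

$$|\{y\in S:\|x-y\|<\rho(x)\}|\le n/g^{51}\quad\text{for all }x\in S,\tag{16}$$

which also bounds the length of the list. If $d>g^{1/4}$, then $n^2\le d^{O(1)}$ and we examine all pairs. Assume that $d\le g^{1/4}$.

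For each integer power of two $r$, let

$$S_r=\{x:\ c_0r<\rho(x)\le(c+1)r\}.$$

Each point lies in $O(1)$ of these sets. Consider distinct $x,y$ with $\|x-y\|\le\rho(x)/c$, and choose $r$ with $r/2<\rho(x)/c\le r$. Then $|\rho(x)-\rho(y)|\le\|x-y\|\le r$, so both points lie in $S_r$. It is thus enough to list the pairs at distance at most $r$ within each nonempty $S_r$, and then discard the unwanted ones.

Rescale so that $r=1$, and partition $S_r$ by a randomly shifted cubic grid of side $2\sqrt d$. By (1), a near pair is at $\ell_1$ distance at most $\sqrt d$. It therefore stays in one cell with probability at least $1/2$.

Cells with at most $n/g$ points are searched directly. Over all $r$, this takes $O(n^2/g)$ norm evaluations.

Now consider a cell with $N>n/g$ points, translated to contain the origin. Its points have norm at most $2d^3\le g$. Each of them has $\rho(x)>c_0$. By (16), its ball of radius $c_0$ contains at most $n/g^{51}\le g^{-50}N$ points. Hence Lemma 14 applies. Over all $r$ and all such cells, it costs

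$$n(g\log n)^{O(1)}+d^{O(1)}n^2\log^2n/g .$$

Repeating with $O(\log n)$ independent grids finds every required pair with high probability. For small enough $\gamma$, the total time is $n^{2-\gamma/2}d^{O(1)}$. ■

Let $z(x)$ denote a point of $Z$ nearest to $x$. If $(x,y)$ is not listed, then $\rho(x)<c\|x-y\|$, and so

$$\|x-y\|\le\rho(x)+\|z(x)-y\|\le(2c+1)\|x-y\| .\tag{17}$$

*Proof of Corollary 4:* By (17), the listed pairs together with $Z\times S$ form a $(2c+1)$-spanner. Its shortest edge between distinct points is a $(2c+1)$-approximate closest pair.

For nearest neighbors, take $S=P\cup X$ and find the exact nearest neighbor in $P$ of every center. For $q\in X$, consider the listed points of $P$ and the nearest neighbor of $z(q)$, and return the one closest to $q$. If the true nearest neighbor of $q$ is not listed, (17) shows that the answer is within a factor $2c+1$. ■

### B. Smooth kernels

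*Proof of Theorem 2:* Apply Theorem 3 to $P\cup X$. For each $z\in Z$, partition $P$ into the shells $\{p:2^i\le\|z-p\|<2^{i+1}\}$, with $P\cap\{z\}$ as one further part. There are $O(\log\Phi)$ nonempty parts.

Fix $q\in X$, and use the partition belonging to $z(q)$. Call $p$ listed if $(q,p)$ is listed. By (17), the distances from $q$ to two unlisted points of the same part are positive and differ by a factor of at most $4c+2$. Their kernel values therefore differ by a factor of at most $\kappa=L(4c+2)^t$.

We sum $k(q,p)$ exactly over the listed points. We also sum it exactly over the rest of every part in which at least half of the points are listed. The cost is proportional to the length of the list of $q$.

Let $P_i$ be a remaining part, and let $\sigma_i$ be the sum of $k(q,p)$ over its unlisted points. Draw $p$ uniformly from $P_i$, and set

$$Y_i=|P_i|\,k(q,p)\,1[p\text{ unlisted}].$$

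Then $\mathbb EY_i=\sigma_i$. Every unlisted value in $P_i$ is at most $2\kappa\sigma_i/|P_i|$, so $\mathbb EY_i^2\le2\kappa\sigma_i^2$.

Add the independent variables $Y_i$ to the exact sums. The result is an unbiased estimator of $\sigma=n\,\mathrm{KDF}_P(q)$ with variance at most $2\kappa\sigma^2$. Each copy needs $O(\log\Phi)$ new evaluations. The median-of-means bound and a union bound over $q$ complete the proof. ■

### C. Kernels with convex level sets

*Proof of Theorem 5:* Let $\|\cdot\|_{(j)}$ be the norm whose unit ball is $\{f\ge2^{-j}\}$. Apply Theorem 3 to $P\cup X$ in each of these $J$ norms. For every $j$ and every center $z$, store

$$U_{j,z}=\{p\in P:\|p-z\|_{(j)}\le c+1\}.$$

Fix $q$. The *level* of $p$ is the least $j\ge1$ with $\|q-p\|_{(j)}\le1$. Kernel values at level $j$ are at most $2^{1-j}$. Let $\sigma_j$ be their sum, and let $\sigma=\sum_j\sigma_j$.

If $\rho(q)\ge c$ in the $j$-th norm, all points of level $j$ are listed, and we compute $\sigma_j$ exactly. Otherwise they all belong to $U=U_{j,z(q)}$, which we may assume is nonempty.

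Every $p\in U$ has $\|q-p\|_{(j)}\le2c+1$. Hence $k(q,p)\ge2^{-j}/\kappa$, where $\kappa=L(2c+1)^t$. This gives $|U|2^{-j}\le\kappa\sigma$. For uniform $p\in U$, the variable

$$Y_j=|U|\,k(q,p)\,1[p\text{ has level }j]$$

has mean $\sigma_j$ and second moment at most $|U|2^{1-j}\sigma_j\le2\kappa\sigma\sigma_j$. Summing over the levels gives an unbiased estimator of $\sigma$ with variance at most $2\kappa\sigma^2$. We finish by median of means. ■

### D. The barrier at logarithmic smoothness

The following standard reduction goes back to [4], and a lower bound of this kind is stated in [2] under the Strong Exponential Time Hypothesis. That hypothesis has recently been reported false (see [25]), so we state only the reduction. Orthogonal Vectors asks whether two given sets of $n$ vectors in $\{0,1\}^d$ contain an orthogonal pair, with one vector from each set.

**Proposition 15.** *For any $t\ge\log_3(8n)$, Orthogonal Vectors reduces in time $O(nd)$ to the batch problem for the $t$-Student kernel in $\ell_\infty^d$, with $\epsilon=1/2$ and $\Phi\le3$.*

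*Proof:* Map the coordinates of the first set by $0\mapsto1$, $1\mapsto3$, and those of the second set by $0\mapsto2$, $1\mapsto0$. An orthogonal pair is then at distance $1$. Every other pair from the two sets is at distance $3$. So $n\,\mathrm{KDF}_P(q)$ is at least $1/2$ if $q$ has an orthogonal partner, and at most $1/8$ otherwise. ■
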